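# The neural response at infinite depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We identify the derived distance of Smale, Rosasco, Bouvrie, Caponnetto and Poggio when a fixed range of translations is divided equally among $n\to\infty$ layers of max pooling. We assume stationary random images, an initial kernel that is bounded below, Lipschitz under translation and nondegenerate, and randomly sampled templates whose number grows moderately with the layer. After rescaling, the derived distance converges in probability, uniformly over all images, to $|U(f)-U(g)|$ for a single real-valued feature $U$. This feature solves a mean-field Hamilton–Jacobi equation whose initial datum is a ratio of two linear filters in the initial feature space. If $U$ has no atom at its mean, a fixed number of randomly chosen output neurons, thresholded at their means, carry in the limit at most one bit together.

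## 1 Introduction

This paper asks what the derived distance measures when the hierarchy has many layers. The neural response of [15] is built by alternating template matching with a maximum over translations, and the distance it induces was proposed as a model of visual similarity. Two mathematical questions are raised there: how well the response discriminates, and how its entropy depends on the number of layers and templates. For strings, Theorem 4.1 of [15] gives an encouraging answer. If patches grow by one character per layer and all templates are present, the response determines the input up to reversal and one exceptional pattern.

That theorem describes when the distance vanishes. Learning also depends on which images are close and which are far apart. We determine this geometry in the limit where patches grow by small equal steps. The images are stationary, the initial kernel is positive, regular and nondegenerate, and the templates are sampled in growing numbers (Assumptions 1 and 2).

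Our main result, Theorem 2.1, is that the rescaled distance becomes *one dimensional*, even though the number of neurons tends to infinity. The surviving coordinate evolves with the depth $s$ according to
$$\partial_sU=\bigl(1-2F_s(U)\bigr)\,|\nabla U|_* .$$
Here $\nabla$ is the gradient with respect to position in the image, and $F_s$ is the zero-bias transform of the law of $U$ over the image ensemble. The hierarchy selects one feature, then dilates it where it is low relative to the ensemble and erodes it where it is high. We also show that this equation is well posed for all time and never makes the feature constant.

The closest earlier work is [4] (see also [17]). It established *range compression*: the derived kernel saturates as layers are added. This leaves open whether anything is lost besides a scale factor. Our theorem shows that, in the regime considered, no rescaling restores more than one dimension, and it identifies that dimension. Loss of rank is known in other iterations, including iterated correlation matrices [6] and pure self-attention [8]. The link between repeated maxima and Hamilton–Jacobi equations is classical in mathematical morphology [1] and has been used to design networks [16]. A different link, through log-sum-exp layers, appears in [12]. Here the scalar feature, the erosions and the coupling to the ensemble all have to be derived from a vector-valued recursion that pools only by maxima.

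Section 2 gives the setting and the main theorem. Section 3 treats the limit equation. Section 4 analyzes the hierarchy without pooling, and Section 5 restores pooling and completes the proof. Section 6 draws the consequence for entropy.

## 2 The Derived Distance and Its Limit

### 2.1 Preliminaries

We use the following objects.

- A set $\mathrm{Im}$ of images $f:\mathbb R^2\to[0,1]$, closed under the translations $f\mapsto f_p=f(p+\cdot)$, with a translation invariant probability measure $\rho$.
- A finite set $H=-H$ spanning $\mathbb R^2$. Its convex hull $B$ is the unit ball of a norm $\|\cdot\|$, with dual norm $|\xi|_*=\max_{h\in H}\langle\xi,h\rangle$.
- Patches $v_m=v_0+m\varepsilon B$ for $0\le m\le n$, where $\varepsilon=1/n$. The transformations $v_m\to v_{m+1}$ are the translations by $\varepsilon h$, $h\in H$. The top patch $v_0+B$ does not depend on $n$.
- An initial kernel $K_0(f,g)=\langle\Phi(f),\Phi(g)\rangle$. Here $\Phi$ is a measurable map, depending only on $f|_{v_0}$, into the unit sphere of a separable Hilbert space $E_0$ of dimension at least two.
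- Independent template sets $T_0,T_1,\dots$, where $T_m$ is an i.i.d. sample of size $M_m$ from $\rho$. The same sequence is used for every $n$.

**Assumption 1.** *There are $\kappa\in(0,1)$ and $C$ such that*

*(a) $K_0\ge\kappa$;*

*(b) $|K_0(f_p,g)-K_0(f,g)|\le C\|p\|$ for all $f,g,p$;*

*(c) for each nonzero $y\in E_0$, we have $\langle y,\Phi(f)\rangle\ne0$ for $\rho$-almost every $f$.*

**Assumption 2.** *We have $2\le M_0\le M_1\le\cdots$, and for some $\alpha\in(0,1]$, $m^\alpha\le M_m\le\exp(m^{1/\alpha})$ for all large $m$.*

For the normalized $L^2$ kernel of [15], conditions (a) and (b) hold if the grey levels are bounded away from zero and the total variation on unit squares is uniformly bounded. Sharp edges are therefore allowed. Condition (c) says that no nonzero linear filter vanishes with positive probability.

### 2.2 The Neural Response

Put $x_0=\Phi$ and $E_{m+1}=L^2(T_m)$, with the uniform probability measure. The normalized neural response is
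$$x_{m+1}(f)=\frac{N(f)}{|N(f)|},\qquad N(f)(t)=\max_{h\in H}\langle x_m(f_{\varepsilon h}),x_m(t)\rangle,\quad t\in T_m. \tag{1}$$
Since $x_m(f)$ depends only on $f|_{v_m}$, this is Definition 2.1 of [15]. By stationarity, the templates have the law prescribed in Section 2.3 of [15]. The derived distance and its typical size are given by
$$d_m(f,g)=|x_m(f)-x_m(g)|,\qquad \bar d_m^{\,2}=\tfrac12\iint d_m^2\,d\rho\,d\rho .$$

We need the following form of range compression [4]. If $N,N'$ take values in $[k,1]$, averaging $(N-kN')(N'-kN)\ge0$ shows that their cosine is at least $2k/(1+k^2)\ge1-(1-k)^2$. Hence
$$\langle x_m(f),x_m(g)\rangle\ge\kappa_m:=1-(1-\kappa)^{2^m}. \tag{2}$$

### 2.3 The Limit of Many Layers

For a bounded random variable $\tau$ of positive variance, set
$$F_\tau(\lambda)=\frac{\operatorname{Cov}(\tau,\min(\tau,\lambda))}{\operatorname{Var}\tau}.$$
This is the distribution function of the *zero-bias transform* $\tau^*$ of Goldstein and Reinert [9].

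A *feature* is a bounded measurable function $\varphi:\mathrm{Im}\to\mathbb R$, regarded as a random variable under $\rho$. It is $\Lambda$-*Lipschitz* if $|\varphi(f_p)-\varphi(f)|\le\Lambda\|p\|$ for all $f,p$. We write $\operatorname{sd}$ for standard deviation.

**Definition 2.1.** A *pooling flow* is a family of features $U_s$ of positive variance such that the functions $w(s,p)=U_s(f_p)$, $f\in\mathrm{Im}$, are uniformly bounded, uniformly Lipschitz viscosity solutions of
$$\partial_sw=\bigl(1-2F_s(w)\bigr)|\nabla w|_* \tag{3}$$
with $F_s=F_{U_s}$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. For almost every template sequence there is a Lipschitz feature of positive variance, independent of $n$ and of the form*
$$\varphi(f)=\frac{\sum_{t\in T_0}b(t)K_0(f,t)}{\sum_{t\in T_0}a(t)K_0(f,t)}, \tag{4}$$
*with the following properties.*

1. *There is a unique pooling flow $(U_s)_{s\ge0}$ with $U_0=\varphi$.*
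2. *If $m=m(n)\le n$ satisfies $m\to\infty$ and $m/n\to s$, then*
$$\sup_{f,g\in\mathrm{Im}}\left|\frac{d_m(f,g)}{\bar d_m}-\frac{|U_s(f)-U_s(g)|}{\operatorname{sd}U_s}\right|\longrightarrow0$$
*in probability over the templates. In particular this holds at the top layer, with $s=1$.*

Thus, in the limit, a nearest neighbor rule based on the derived distance compares one number per image. Images with the same value of $U_1$ are negligibly far apart compared with a typical pair.

**Remarks**

- The case $s=0$ shows that the collapse takes place in a vanishing fraction of the layers.
- The coefficients in (4) are random. No spectral gap is assumed. If a symmetry of $\rho$ makes several filters equally prominent, sampling noise selects one.
- The dimension of the image domain plays no role in the proofs. On the line, $H=\{\pm1\}$ gives two translations per layer, as in Theorem 4.1 of [15]. However, Assumption 1(b) requires the steps to be small compared with the scale on which the initial responses vary. We make no claim about arbitrary strings, or about a few layers with wide pooling.

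## 3 The Limit Equation

We first collect properties of the zero-bias transform. The identity below is from [9], and the inequality is of the type proved in [5]. Let
$$W(\tau,\tau')=\int|\mathbb P(\tau\le\lambda)-\mathbb P(\tau'\le\lambda)|\,d\lambda,$$
which is at most $\mathbb E|\tau-\tau'|$ under any coupling.

**Lemma 3.1.** *The variable $\tau^*$ has density at most $1/\operatorname{sd}\tau$. For Lipschitz $g$,*
$$\operatorname{Cov}(\tau,g(\tau))=\operatorname{Var}\tau\;\mathbb Eg'(\tau^*),\qquad \operatorname{Var}g(\tau)\le\operatorname{Var}\tau\;\mathbb E\bigl[g'(\tau^*)^2\bigr].$$
*Among variables bounded by $R$ with standard deviation at least $\sigma_0$, we have $\|F_\tau-F_{\tau'}\|_\infty\le C(R,\sigma_0)W(\tau,\tau')$.*

*Proof.* The derivative of $F_\tau$ is $\operatorname{Cov}(\tau,\mathbf 1_{\tau>\lambda})/\operatorname{Var}\tau$, which lies in $[0,1/\operatorname{sd}\tau]$. Integrating it against $g'$ gives the identity. If $G'=(g')^2$, then $(g(y)-g(y'))^2\le(y-y')(G(y)-G(y'))$ by Cauchy–Schwarz. Averaging over two independent copies of $\tau$ gives $\operatorname{Var}g(\tau)\le\operatorname{Cov}(\tau,G(\tau))$, and the inequality follows. Finally, the numerator and denominator of $F_\tau(\lambda)$ are polynomials in expectations of functions that are uniformly bounded and Lipschitz for $\tau,\lambda\in[-R,R]$. □

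We use the comparison principle of Crandall and Lions [7] in the following form. Let $\psi(s,\lambda)$ be bounded, continuous and nondecreasing in $\lambda$. If a bounded uniformly continuous viscosity subsolution of $\partial_sw+\psi(s,w)|\nabla w|_*=0$ lies initially below such a supersolution, it stays below.

For $w:\mathbb R^2\to\mathbb R$, let $w^-(p)$ and $w^+(p)$ be the minimum and maximum of $w$ on $p+\varepsilon H$. For a distribution function $F$ define
$$\mathcal S_Fw=\int\operatorname{med}(w^-,\lambda,w^+)\,dF(\lambda)=w^+-\int_{w^-}^{w^+}F(\lambda)\,d\lambda, \tag{5}$$
where $\operatorname{med}$ is the median of three numbers. This operator is monotone, is nonexpansive in the supremum norm and commutes with translations. It therefore preserves Lipschitz constants, and it also preserves bounds. It acts on features through the functions $p\mapsto\varphi(f_p)$.

**Lemma 3.2.** *Let $F_s(\lambda)$, $0\le s\le s_1$, be a given jointly continuous family of distribution functions. Let $w_0$ be $\Lambda$-Lipschitz and bounded by $R$. Then (3) has a unique bounded uniformly continuous solution $w$ with datum $w_0$. It is bounded by $R$ and $\Lambda$-Lipschitz in each variable.*

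*The iterates $w_{j+1}=\mathcal S_{F_{j\varepsilon}}w_j$ satisfy $w_j(p)-w(j\varepsilon,p)\to0$ as $\varepsilon\to0$, uniformly in $j\le s_1/\varepsilon$, $p$ and $w_0$. If $\tilde w$ is the solution for another family $\tilde F$ and the same datum, then*
$$\|w(s,\cdot)-\tilde w(s,\cdot)\|_\infty\le2\Lambda\int_0^s\|F_r-\tilde F_r\|_\infty\,dr. \tag{6}$$

*Proof.* The iterates are $\Lambda$-Lipschitz and move by at most $\Lambda\varepsilon$ per step, so they have locally uniform subsequential limits. For smooth $\zeta$, (5) gives
$$\mathcal S_{F_s}\zeta=\zeta+\varepsilon(1-2F_s(\zeta))|\nabla\zeta|_*+o(\varepsilon).$$
Thus the scheme is monotone and consistent, and the argument of Barles and Souganidis [3] shows that every limit is a viscosity solution. Comparison gives uniqueness.

If the convergence were not uniform, we could translate the offending points to the origin and pass to a locally uniformly convergent subsequence of data. The iterates and the exact solutions would then converge to the same solution, a contradiction.

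Subtracting the right side of (6) from $\tilde w$ gives a subsolution for $F$, and adding it gives a supersolution. This proves (6). □

**Proposition 3.1.** *Every Lipschitz feature $\varphi$ of positive variance is the initial value of a unique pooling flow, defined for all $s\ge0$.*

*Proof.* Let $\varphi$ be $\Lambda$-Lipschitz and bounded by $R$.

Step 1). Given a family $F$, solve (3) with datum $p\mapsto\varphi(f_p)$ and let $U_s(f)=w(s,0)$. This is measurable in $f$, being a limit of the iterates, and $w(s,p)=U_s(f_p)$ by uniqueness. For $s\le\operatorname{sd}\varphi/(2\Lambda)$ we have $\operatorname{sd}U_s\ge\operatorname{sd}\varphi/2$. By (6) and Lemma 3.1, some power of the map $F\mapsto(F_{U_s})_s$ is a contraction on this interval.

So there is a unique maximal flow. If it ends at a finite time $s^*$, then $U_s$ converges uniformly, as $s\uparrow s^*$, to a feature equal almost surely to a constant $\lambda^*$. We rule this out.

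Step 2). Put $\psi(s,\lambda)=2F_s(\lambda)-1$ and $I(s,\lambda)=\int_0^s\psi(r,\lambda)\,dr$. By dominated convergence, $I$ is continuous on $[0,s^*]\times\mathbb R$. The function $I(\cdot,\lambda^*)$ attains its maximum or its minimum at some $s_0<s^*$. Replacing $U$ by $-U$ if necessary, assume it is the maximum.

Suppose $U_{s_0}\le\lambda^*$ almost surely. By stationarity and continuity, almost every image satisfies this bound at all positions. By comparison it persists, so $\psi(s,\lambda^*)=1$ for $s\ge s_0$. This contradicts the choice of $s_0$. Hence, for some $\delta>0$, the set of $f$ with $U_{s_0}(f)\ge\lambda^*+2\delta$ has positive measure.

Step 3). Choose $\lambda\in(\lambda^*,\lambda^*+\delta]$ so close to $\lambda^*$ that
$$r(s):=\delta/\Lambda+I(s_0,\lambda)-I(s,\lambda)>0\qquad\text{on }[s_0,s^*].$$
Let $\underline w(s,p)=\lambda-\Lambda(\|p\|-r(s))_+$. A test function touching $\underline w$ from above has space-time gradient $-\theta\Lambda(\psi(s,\lambda),\xi)$, with $0\le\theta\le1$ and $|\xi|_*=1$. Substitution in the equation gives $\theta\Lambda(\psi(s,\underline w)-\psi(s,\lambda))\le0$. So $\max(\underline w,-R)$ is a bounded subsolution.

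For the images found in Step 2, it lies below $U_{s_0}(f_p)$ at time $s_0$. Therefore $U_s(f)\ge\lambda>\lambda^*$ for all $s\in[s_0,s^*)$ on a set of positive measure, a contradiction. □

## 4 Analysis Without Pooling

Let $z_m$ be defined by (1) with $\varepsilon=0$. Thus $z_0=\Phi$ and
$$z_{m+1}(f)=\frac{A_mz_m(f)}{|A_mz_m(f)|},\qquad(A_my)(t)=\langle y,z_m(t)\rangle,\quad t\in T_m.$$
This hierarchy does not depend on $n$, and it also satisfies (2). From now on, positive constants $c,C$ may depend on the model and the template sequence, but not on $m$, $n$ or the image.

**Proposition 4.1.** *Almost surely there are numbers $\ell_m>0$ and orthonormal vectors $a'_m,b'_m\in E_m$, determined by $T_0,\dots,T_{m-1}$, such that the following hold.*

*(i) For $m\ge1$, we have $c\ell_m^2\le\ell_{m+1}$, $\ell_m\le C\exp(-c2^m)$, and*
$$|z_m(f)-z_m(g)|\le C\ell_m,\qquad|z_m(f_p)-z_m(f)|\le C\ell_m\|p\|.$$

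*(ii) For large $m$,*
$$\sup_f|z_m(f)-a'_m-\ell_m\varphi_m(f)b'_m|\le\ell_m\exp(-c2^m).$$
*The features $\varphi_m$ are uniformly Lipschitz and converge uniformly to a feature $\varphi$ of the form (4), with positive variance.*

The main point is that the recursion cannot remain balanced between two directions. For this we need a preliminary result.

**Lemma 4.1.** *Let $\xi$ be a centered random vector in a Euclidean space, with $|\xi|\le R$ and covariance $\Gamma$, where $\frac12\le\|\Gamma\|\le2$. Let $\hat\Gamma$ be the empirical covariance of $M$ independent copies. For each $K$ there are $p>0$ and $M'$, depending only on $K$ and $R$, with the following property. If $M\ge M'$, then with probability at least $p$ the two largest eigenvalues of $\Gamma^{1/2}\hat\Gamma\Gamma^{1/2}$ differ by at least $K/\sqrt M$.*

Here and below, missing eigenvalues and singular values are taken to be zero.

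*Proof.* Let $b$ be a leading unit eigenvector of $\Gamma$. The event $\langle\xi,b\rangle^2\ge\frac14$ has probability at least $1/(4R^2)$. Since $\operatorname{tr}\Gamma\le R^2$, at most $R^4/\delta^2$ eigenvalues exceed $\delta^2/R^2$. So the values of $\Gamma^{1/2}\xi$ are covered by a number of balls of radius $2\delta$ that depends only on $R$ and $\delta$.

Taking $\delta$ small and selecting one ball, we obtain an event $Y$ of probability at least $p_0(R)>0$ such that
$$Q=\mathbb E[(\Gamma^{1/2}\xi)^{\otimes2}\mid Y]$$
satisfies $\langle Qb,b\rangle\ge\frac18$ and lies within $\frac1{16}$ of a positive operator of rank one.

Now sample from $(1-\theta)\mathbb P+\theta\,\mathbb P(\cdot\mid Y)$, with $\theta=K'/\sqrt M$. With probability at least $\frac12$,
$$\bigl\|\Gamma^{1/2}\hat\Gamma\Gamma^{1/2}-(1-\theta)\Gamma^2-\theta Q\bigr\|\le C(R)(M^{-1/2}+\theta^2).$$
The largest eigenvalue of $(1-\theta)\Gamma^2+\theta Q$ is at least $(1-\theta)\|\Gamma\|^2+\theta/8$. By Weyl's inequality the second is at most $(1-\theta)\|\Gamma\|^2+\theta/16$. For $K'$ large, and then $M$ large, this gives the required gap.

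The likelihood ratio of the modified sample to the original one has second moment at most $(1+\theta^2/p_0)^M\le\exp(K'^2/p_0)$. By Cauchy–Schwarz, the gap has probability at least $\frac14\exp(-K'^2/p_0)$ under the original law. □

*Proof of Proposition 4.1.* We use exterior squares, as in proofs of the multiplicative ergodic theorem [14]. The norm is $|y\wedge y'|^2=|y|^2|y'|^2-\langle y,y'\rangle^2$. For unit vectors with nonnegative inner product, $|y\wedge y'|\le|y-y'|\le\sqrt2\,|y\wedge y'|$. In Steps 1 and 2 we condition on $T_0$, and the constants depend on no other templates.

Step 1). Let $\mathcal V=A_0E_0$, a finite dimensional space, and let $P_m$ be the restriction of $A_{m-1}\cdots A_1$ to $\mathcal V$. Since $\kappa_j\le|A_jz_j|\le1$ and $\prod\kappa_j>0$,
$$z_m(f)=k_m(f)P_mz_1(f),\qquad1\le k_m(f)\le C. \tag{7}$$

Almost surely every product $A_{m-1}\cdots A_0$ has rank at least two. Indeed, if this holds for $m$, Assumption 1(c) shows that two templates $t,t'\in T_m$ almost surely give linearly independent $z_m(t),z_m(t')$. The map $A_m$ is injective on their span, so the claim holds for $m+1$.

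Write $\sigma_i$ for singular values. Put
$$\Pi_m=\wedge^2P_m,\qquad \ell_m=\frac{\sigma_2(P_m)}{\sigma_1(P_m)},\qquad r_m=\frac{\sigma_3(P_m)}{\sigma_2(P_m)}=\frac{\sigma_2(\Pi_m)}{\sigma_1(\Pi_m)}.$$
By (7) and $\|A_j\|\le1$, we have $c\le\sigma_1(P_m)\le1$. Hence $\|\Pi_m\|\asymp\ell_m$, where $\asymp$ means equality up to constant factors.

Let $Z_m(f,g)=z_m(f)\wedge z_m(g)=k_m(f)k_m(g)\Pi_mZ_1(f,g)$. This formula and Assumption 1(b) give the two displayed bounds in (i). Define
$$G_m=\tfrac12\iint Z_m^{\otimes2}\,d\rho\,d\rho=\wedge^2\!\int z_m^{\otimes2}\,d\rho .$$
By Assumption 1(c), $G_1$ is positive definite on $\wedge^2\mathcal V$. Therefore
$$c\,\Pi_m\Pi_m^*\le G_m\le C\,\Pi_m\Pi_m^*. \tag{8}$$
In particular $\ell_m^2\le C\|G_m\|\le C(1-\kappa_m)$, which is the upper bound on $\ell_m$ in (i).

Step 2). Let $q_m$ be the ratio of the second eigenvalue of $G_m$ to the first. By (8), $q_m\asymp r_m^2$. We show that $q_m\to0$ almost surely.

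Let $\hat G_m$ be defined like $G_m$, with the empirical measure of $T_m$ in place of $\rho$. Then $\hat G_m=(\wedge^2A_m)^*(\wedge^2A_m)$. Consequently each eigenvalue of $G_{m+1}$ lies between the corresponding eigenvalue of $G_m^{1/2}\hat G_mG_m^{1/2}$ and $\kappa_m^{-4}$ times that eigenvalue.

Put $\eta_m=\|\hat G_m-G_m\|/\|G_m\|$. Given the earlier templates, $\mathbb E\hat G_m=(1-1/M_m)G_m$. Changing one template changes $\hat G_m$ by at most $C\|G_m\|/M_m$ in Hilbert–Schmidt norm. Thus $\mathbb E\eta_m^2\le C/M_m$. The bounded differences inequality [11] and Borel–Cantelli give $\eta_m\to0$ almost surely. By Weyl's inequality,
$$q_{m+1}\le q_m^2+\chi_m,\qquad\chi_m=C(\eta_m+1-\kappa_m). \tag{9}$$
By Assumption 2, both $1-\kappa_m$ and $\ell_m$ decay faster than every power of $1/M_m$. So $\mathbb E\chi_m^2\le C/M_m$, again given the earlier templates.

Fix an image $g_0$ and set
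$$\xi(f)=\|G_m\|^{-1/2}\,z_m(g_0)\wedge\Bigl(z_m(f)-\int z_m\,d\rho\Bigr).$$
Then $|\xi|\le C$ and $\|G_m\|^{-1/2}Z_m(f,g)=\xi(g)-\xi(f)+O(\ell_m)$. The covariance and empirical covariance of $\xi$ thus equal $G_m/\|G_m\|$ and $\hat G_m/\|G_m\|$ up to $O(\ell_m)$. By Lemma 4.1, for each $K$ and all large $m$,
$$1-q_{m+1}\ge K/\sqrt{M_m}$$
with conditional probability at least some $p(K)>0$.

Suppose this occurs, and let $y_j=(5/4)^{j-m-1}K/\sqrt{M_m}$ for $j>m$. Since $M_j\ge M_m$, Chebyshev's inequality shows that $\chi_j\le y_j/4$ for all $j>m$ with conditional probability at least $1-C/K^2$. Fix $K$ so that this is at least $\frac12$. While $q_j>\frac12$, (9) gives
$$1-q_{j+1}\ge\tfrac32(1-q_j)-\chi_j.$$
On the event just described, $1-q_j\ge y_j$ until $q_j\le\frac12$, and so $q_j\le\frac12$ must eventually happen.

Thus, from every large $m$ and every past, the conditional probability of reaching $q_j\le\frac12$ later is at least $p(K)/2$. By Lévy's zero-one law, $q_j\le\frac12$ infinitely often almost surely. Since $\chi_j\to0$, (9) now gives $q_j\to0$.

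Step 3). For large $m$ we have $\eta_m\le\frac12$, so $\|G_{m+1}\|\ge\frac12\|G_m\|^2$. Hence $\ell_{m+1}\ge c\ell_m^2$, and after decreasing $c$ this holds for all $m\ge1$. This completes (i).

Also $\hat G_m\le C\Pi_m\Pi_m^*$, so $\sigma_i(\wedge^2A_m)\le C\sigma_i(\Pi_m)$. The product $\sigma_1\sigma_2$ is submultiplicative. Applying this to $\Pi_{m+1}=(\wedge^2A_m)\Pi_m$ gives $r_{m+1}\le Cr_m^2$. As $r_m\to0$, we obtain $r_m\le C\exp(-c2^m)$.

Step 4). Let $a_m,b_m$ be the first two right singular vectors of $P_m$, and $a'_m,b'_m$ the left ones. In (7), the component of the unit vector $z_m(f)$ orthogonal to $a'_m$ is $O(\ell_m)$. Its component along $a'_m$ is therefore $\pm1+O(\ell_m^2)$. For large $m$ the sign is independent of $f$ by (i), and we take it to be positive. Then $\langle z_1(f),a_m\rangle\ge c$, and
$$z_m=a'_m+\ell_m\varphi_mb'_m+O\bigl(\ell_m(r_m+\ell_m)\bigr),\qquad\varphi_m=\frac{\langle z_1,b_m\rangle}{\langle z_1,a_m\rangle}.$$

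A unit vector $y\perp a_m$ has $|P_{m+1}y|\le C\ell_m$. So $a_{m+1}$ is within $C\ell_m$ of $\pm a_m$. A unit bivector $y\perp a_m\wedge b_m$ has $|\Pi_{m+1}y|\le Cr_m\ell_m^2\le Cr_m\|\Pi_{m+1}\|$. So $a_{m+1}\wedge b_{m+1}$ is within $Cr_m$ of $\pm a_m\wedge b_m$.

Choosing the signs of $b_m$ successively, we get $a_m\to a$ and $b_m\to b$, with $a,b$ orthonormal. The limit $\varphi=\langle z_1,b\rangle/\langle z_1,a\rangle$ has the form (4). If it were almost surely a constant $\mu$, then $\langle z_1,b-\mu a\rangle$ would vanish almost surely, contrary to Assumption 1(c). □

## 5 Analysis With Pooling

### 5.1 The First Layers

Let $m_0=\lceil2\log_2\log n\rceil$. We write $\tilde O(y)$ for a quantity bounded by $y(\log n)^C$ when $n$ is large.

**Lemma 5.1.** *For $1\le m\le m_0$, we have $\sup_f|x_m(f)-z_m(f)|=\ell_m\tilde O(\varepsilon)$.*

*Proof.* Call the supremum $\zeta_m\ell_m$. Assumption 1 gives $\zeta_1\le C\varepsilon$. Since all the vectors have unit length,
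$$N(f)(t)=1-\tfrac12\min_h|x_m(f_{\varepsilon h})-x_m(t)|^2. \tag{10}$$
If $\zeta_m\le1$, Proposition 4.1(i) shows that this differs from $1-\frac12|z_m(f)-z_m(t)|^2$ by at most $C\ell_m^2(\zeta_m+\varepsilon)$. Normalization is Lipschitz on vectors of norm at least $\kappa$, and $\ell_m^2\le C\ell_{m+1}$. So $\zeta_{m+1}\le C(\zeta_m+\varepsilon)$. Finally, $C^{m_0}=\tilde O(1)$. □

### 5.2 One Layer Near a Line

A *frame* at layer $m$ is a representation
$$x_m(f)=o+\ell\,\bigl(u(f)b+e(f)\bigr),\qquad |b|=1,\quad e(f)\perp b,\quad0<\ell\le\varepsilon,$$
with $o,b\in E_m$ and $u$ real valued. Let $\tau$ be the value of $u$ at a uniformly chosen template in $T_m$. Let $\nu_f(\lambda)$ be a point of $\{u(f_{\varepsilon h}):h\in H\}$ nearest to $\lambda$. The next lemma explains why the zero-bias transform appears.

**Lemma 5.2.** *Suppose $|u|\le R$, $|e|\le\beta\le1$, $\operatorname{sd}\tau\ge\sigma_0$, and $\varepsilon$ is small. Then there is a frame at layer $m+1$ whose coordinates satisfy*
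$$u'(f)=\mathbb E\nu_f(\tau^*)+O(\beta^2+\varepsilon^2),\qquad|e'(f)|\le\operatorname{sd}\nu_f(\tau^*)+O(\beta^2+\varepsilon^2).$$
*The constants depend only on $R$ and $\sigma_0$.*

*Proof.* Put $g_f(\lambda)=\max_h\bigl(u(f_{\varepsilon h})\lambda-\frac12u(f_{\varepsilon h})^2\bigr)$, so that $g_f'=\nu_f$ almost everywhere. By (10),
$$N(f)(t)=1+\ell^2\bigl(g_f(u(t))-\tfrac12u(t)^2+O(\beta^2)\bigr).$$
Up to $O(\ell^4)$, normalization subtracts from the bracket its mean over $T_m$. With $o'(t)=1-\frac12\ell^2(u(t)^2-\mathbb E\tau^2)$, we get, uniformly in $f$ and $t$,
$$x_{m+1}(f)(t)=o'(t)+\ell^2\bigl(g_f(u(t))-\mathbb Eg_f(\tau)+O(\beta^2+\varepsilon^2)\bigr). \tag{11}$$

Take $b'(t)=(u(t)-\mathbb E\tau)/\operatorname{sd}\tau$ and $\ell'=\ell^2\operatorname{sd}\tau$. Up to the stated errors,
$$u'(f)=\gamma:=\frac{\operatorname{Cov}(\tau,g_f(\tau))}{\operatorname{Var}\tau},\qquad|e'(f)|=\frac{\operatorname{sd}(g_f(\tau)-\gamma\tau)}{\operatorname{sd}\tau}.$$
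Both claims now follow from Lemma 3.1. □

### 5.3 Smoothing

Lemma 5.2 alone does not control $n$ layers. If $D$ bounds the variation of $u$ over one pooling window, it allows $D$ to increase by $CD^2$ per layer, and that recursion can blow up before layer $n$.

The remedy is that $e'$ is comparable to $D$ only where maxima and minima are both given substantial weight, and such a mixture smooths $u$. The operator below is that of biased tug-of-war [13].

**Lemma 5.3.** *Let $w_0:\mathbb R^2\to[0,1]$ and $w_{j+1}=(1-\theta_j)w_j^++\theta_jw_j^-$, with constants $\theta_j\in[0,1]$. Then for all $p$ and all $h,h'\in H$,*
$$|w_k(p+\varepsilon h)-w_k(p+\varepsilon h')|\le4\Bigl(\sum_{j<k}\theta_j(1-\theta_j)\Bigr)^{-1/2}.$$

*Proof.* Let $\tilde w_j=w_j(\cdot+\varepsilon(h-h'))$ and $\gamma_j=\theta_j(1-\theta_j)$. Set $\delta_0=\frac12$ and $\delta_{j+1}=\delta_j-\gamma_j\delta_j^3/8$. The function $\omega_j(y)=y+\delta_j(2-y^2)$ is nondecreasing on $[0,1]$.

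We prove $\tilde w_j\le\omega_j(w_j)$ by induction. For $j=0$ it holds because $\omega_0\ge1$. If it holds for $j$, then $\tilde w_j^\pm\le\omega_j(w_j^\pm)$. Moreover
$$(1-\theta_j)\omega_j(w_j^+)+\theta_j\omega_j(w_j^-)=\omega_j(w_{j+1})-\gamma_j\delta_j(w_j^+-w_j^-)^2.$$
Where $w_j^+-w_j^-\ge\delta_j/2$, this gives $\tilde w_{j+1}\le\omega_j(w_{j+1})-\gamma_j\delta_j^3/4$.

Elsewhere we use that the two windows overlap: $\tilde w_j(p+\varepsilon h')=w_j(p+\varepsilon h)$. Hence
$$\tilde w_j^-\le w_j^+\le\omega_j(w_j^-)-\delta_j/2,$$
and we gain $\theta_j\delta_j/2\ge\gamma_j\delta_j^3/4$. In both cases $\tilde w_{j+1}\le\omega_{j+1}(w_{j+1})$.

Thus $\tilde w_k-w_k\le2\delta_k$. Since $\delta_{j+1}^{-2}\ge\delta_j^{-2}+\gamma_j/4$, and $h,h'$ can be exchanged, the lemma follows. □

### 5.4 Proof of Theorem 2.1

Take $\varphi$ from Proposition 4.1. Part 1 is Proposition 3.1. We prove part 2 in five steps.

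Step 1). At layer $m_0$ use the frame with $o=a'_{m_0}$, $b=b'_{m_0}$ and $\ell=\ell_{m_0}$. By Proposition 4.1 and Lemma 5.1, its coordinates satisfy
$$u_{m_0}=\varphi_{m_0}+\tilde O(\varepsilon),\qquad e_{m_0}=\tilde O(\varepsilon).$$
Define $u_m,e_m,\tau_m$ for later layers by the construction in Lemma 5.2, putting $u_m=0$ if it is undefined. Write $\hat F_m=F_{\tau_m}$ and $\beta_m=\sup|e_m|$.

The function $u_m$ is independent of $T_m$. The Dvoretzky–Kiefer–Wolfowitz inequality [10] bounds the probability that an empirical distribution function of $M$ samples deviates anywhere by more than $\eta$ by $2\exp(-2M\eta^2)$. Hence, outside an event of probability at most $\sum_{m\ge m_0}2\exp(-2m^{\alpha/3})=o(1)$,
$$\sup_\lambda|\mathbb P(\tau_m\le\lambda)-\rho(u_m\le\lambda)|\le m^{-\alpha/3}\qquad(m_0\le m\le n). \tag{12}$$
It suffices to prove convergence for almost every fixed template sequence, along those $n$ for which (12) holds. The rest of the argument is deterministic.

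Let $\Lambda$ be a common Lipschitz constant of the $\varphi_m$, $m$ large. Put $R=\sup|\varphi|+1$ and $\sigma=\min_{s\le1}\operatorname{sd}U_s>0$. With $F_s=F_{U_s}$, define $V_0=\varphi$ and $V_{m+1}=\mathcal S_{F_{m\varepsilon}}V_m$. By Lemma 3.2, $V_m-U_{m\varepsilon}\to0$ uniformly. Set
$$\Delta_m=\sup|u_m-V_m|,\qquad D_{m_0}=\varepsilon(\log n)^{C_0},\qquad D_{m+1}=D_m+C_1(\beta_m^2+\varepsilon^2),$$
with $C_0,C_1$ sufficiently large. We prove by induction on $m\in[m_0,n]$ that, for large $n$,
$$|u_m(f_p)-u_m(f)|\le D_m+\Lambda(\|p\|-2\varepsilon)_+,\qquad\beta_m\le D_m, \tag{13}$$
$$D_m\le D_{m_0}\log n,\qquad\Delta_m\le\min(1,\sigma/4). \tag{14}$$

These hold at $m_0$, where in fact $\Delta_{m_0}=o(1)$. Assume them through layer $m$. By (12) and (14), $|u_j|\le R$ and $\operatorname{sd}\tau_j\ge\sigma/2$ for $m_0\le j\le m$. So Lemmas 3.1 and 5.2 apply with uniform constants.

Step 2). We first propagate (13). The values $u_m(f_{\varepsilon h})$, $h\in H$, lie in an interval $[u_m^-(f),u_m^+(f)]$ of length at most $D_m$. Therefore
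$$\operatorname{med}\bigl(u_m^-(f),\lambda-\tfrac12D_m,u_m^+(f)\bigr)\le\nu_f(\lambda)\le\operatorname{med}\bigl(u_m^-(f),\lambda+\tfrac12D_m,u_m^+(f)\bigr).$$
The median is 1-Lipschitz for the maximum norm of its arguments. It follows that
$$|\nu_{f_p}(\lambda)-\nu_f(\lambda)|\le D_m+\Lambda(\|p\|-2\varepsilon)_+.$$
Lemma 5.2 gives the first inequality of (13) at $m+1$. It also gives $\beta_{m+1}\le D_m/2+O(D_m^2)\le D_{m+1}$.

Step 3). Next we improve the bound on $\beta_{m+1}$. At a layer $j\le m$, compare $\nu_f(\tau_j^*)$ with the variable equal to $u_j^-(f)$ if $\tau_j^*\le u_j(f)$, and to $u_j^+(f)$ otherwise. They differ by at most $D_j$, and only when $|\tau_j^*-u_j(f)|\le D_j$. That event has probability $O(D_j)$. Writing $\theta=\hat F_j(u_j(f))$, we obtain at the image $f$
$$u_{j+1}=(1-\theta)u_j^++\theta u_j^-+O(D_j^2), \tag{15}$$
$$|e_{j+1}|^2\le2\theta(1-\theta)(u_j^+-u_j^-)^2+O(D_j^3). \tag{16}$$

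Suppose $m\ge\sqrt n$, and let $k=\lceil D_m/\varepsilon\rceil=\tilde O(1)$. Fix $f$, and put $\theta_j=\hat F_j(u_m(f))$ for $m-k\le j\le m$. By (13) and (15), $\sup|u_j-u_m|=\tilde O(\varepsilon)$ for these $j$. Lemma 3.1 and (12) then give
$$|\theta_j-\theta_m|\le Cn^{-\alpha/6}. \tag{17}$$

For $\|p\|\le(k+1)\varepsilon$ we also have $u_j(f_p)=u_m(f)+\tilde O(\varepsilon)$. So at these translates, (15) holds with the constant weight $\theta_j$ and error $\tilde O(\varepsilon^2)$. The recursion is nonexpansive, so the error accumulated over $k$ layers is still $\tilde O(\varepsilon^2)$.

By (13), $p\mapsto u_{m-k}(f_p)$ varies by at most $CD_m$ on this ball. Truncate it to its range on the ball, rescale, and apply Lemma 5.3. The values outside the ball do not affect the result on $\varepsilon H$ after $k$ steps. We obtain
$$(u_m^+(f)-u_m^-(f))^2\;\frac1k\sum_{j=m-k}^{m-1}\theta_j(1-\theta_j)\le\frac{CD_m^2}{k}+\tilde O(\varepsilon^4).$$
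Combining this with (16), (17) and $\varepsilon\le D_m=\tilde O(\varepsilon)$ gives, for large $n$,
$$\beta_{m+1}^2\le C\bigl(\varepsilon D_m+n^{-\alpha/6}D_m^2\bigr)\le C\varepsilon D_m.$$

The same estimate holds at every earlier layer beyond $\sqrt n$. Thus $D_{j+1}\le(1+C\varepsilon)D_j$ for $\sqrt n+1\le j\le m$. For smaller $j$, the bound $\beta_j\le D_j$ gives $D_{j+1}\le(1+\tilde O(\varepsilon))D_j$, and these factors have product $1+o(1)$. Hence $D_{m+1}\le CD_{m_0}$, which implies the first half of (14).

Step 4). The same comparison of $\nu_f$ with the median gives $u_{j+1}=\mathcal S_{\hat F_j}u_j+\tilde O(\varepsilon^2)$. By Lemma 3.1 and (12),
$$\|\hat F_j-F_{j\varepsilon}\|_\infty\le C\Delta_j+o(1),$$
uniformly in $j$. The operator $\mathcal S_{\hat F_j}$ is nonexpansive and $V_j^+-V_j^-\le2\Lambda\varepsilon$. So (5) yields
$$\Delta_{j+1}\le(1+C\varepsilon)\Delta_j+o(\varepsilon).$$
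Therefore $\Delta_{m+1}=o(1)$, uniformly in $m$. This closes the induction.

Step 5). We have shown that $u_m-U_{m\varepsilon}\to0$ and $e_m\to0$, uniformly over all images and all $m_0\le m\le n$. If $\ell$ is the scale of the frame at layer $m$, then
$$d_m(f,g)/\ell=|U_{m\varepsilon}(f)-U_{m\varepsilon}(g)|+o(1),\qquad\bar d_m/\ell=\operatorname{sd}U_{m\varepsilon}+o(1).$$
Dividing proves part 2 when $m(n)\ge m_0$. Along any subsequence with $m(n)<m_0$ we have $s=0$, and the claim follows directly from Proposition 4.1 and Lemma 5.1. □

## 6 Entropy of the Deep Neural Response

Following Section 5 of [15], center each output neuron and record its sign. For $T'\subset T_{n-1}$, let $S(T')$ be the Shannon entropy in bits, for $f$ distributed by $\rho$, of
$$\Bigl(\operatorname{sign}\bigl(x_n(f)(t)-{\textstyle\int}x_n(g)(t)\,d\rho(g)\bigr)\Bigr)_{t\in T'},$$
with $\operatorname{sign}0=1$. A priori this can be as large as $|T'|$. Put $Y=U_1-\int U_1\,d\rho$, and let $\mu=\rho(Y=0)$ be the mass of a possible atom at the mean.

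**Corollary 6.1.** *Under Assumptions 1 and 2,*
$$S(T_{n-1})/|T_{n-1}|\le2\mu+o(1).$$
*If $T'$ consists of a fixed number of templates chosen uniformly at random from $T_{n-1}$, then $S(T')\le1+o(1)$ on the event $\mu=0$. Both error terms tend to zero in probability.*

*Proof.* Apply (11) at $m=n-1$. There $|g_f'-u_m(f)|\le D_m$, $u_m\to U_1$ uniformly, and $\mathbb E\tau_m\to\int U_1\,d\rho$. So the centered response is
$$\ell^2\bigl(Y(f)Y(t)+o(1)\bigr),$$
uniformly in $f$ and $t$.

Fix $\delta>0$. Call an image *marginal* if $|Y|\le\delta$, and let $\mu_\delta$ be the measure of the marginal images. For large $n$, if neither $f$ nor $t$ is marginal, the recorded sign is $\operatorname{sign}Y(f)\operatorname{sign}Y(t)$. Conditioning on whether $f$ is marginal gives
$$S(T')\le h_2(\mu_\delta)+\mu_\delta|T'|+1+\#\{t\in T':t\text{ marginal}\},$$
where $h_2$ is the binary entropy function. By (12), the fraction of marginal templates in $T_{n-1}$ is at most $\mu_{2\delta}+o(1)$. Letting $n\to\infty$ and then $\delta\to0$ proves both statements. □

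**Remark 6.1.** We have not shown that $\mu=0$ always holds. Level sets of first order equations whose speed changes sign can develop an interior [2]. Theorem 2.1 does not depend on this condition.
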